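\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cC}{\mathcal{C}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cT}{\mathcal{T}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\CC}{\mathbb{C}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\ee}{\mathrm{e}}
\newcommand*{\ci}{\mathrm{i}}
\newcommand*{\di}{\mathrm{d}}
\newcommand*{\bD}{\mathbf{D}}
\newcommand*{\bt}{\boldsymbol{\tau}}
\newcommand*{\bw}{\boldsymbol{\omega}}
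\newcommand*{\MD}{D_{\mathbb{M}}}
\newcommand*{\intb}{\int_{\R}\di t\,\beta_0(t)\,}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Rotated Petz maps and a sharp remainder term for quantum relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Junge, Renner, Sutter, Wilde, and Winter bounded the relative entropy lost in a quantum channel from below by an averaged log-fidelity between the input state and the states returned by the rotated Petz maps. For channels between separable Hilbert spaces, we replace this remainder term by a larger function of the same states. In the finite-dimensional, full-rank case it is the quantum relative entropy between the input and a geometric mean of the recovered states. The new inequality also implies the measured relative entropy bound and, in finite dimensions, the recent bound in terms of Keyl's rate function. We prove that the new remainder is the largest valid one among all functions of the input and the recovered states that are monotone under channels and lower semicontinuous. As an application we determine which fixed averages of rotated Petz maps obey a dimension-independent fidelity bound.
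\end{abstract}

\section{Introduction}
All Hilbert spaces below are separable, logarithms are natural, and a channel is a trace-preserving completely positive map. We write $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$ for the relative entropy and $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$ for the fidelity. A \emph{triple} $(\rho,\sigma,\cN)$ consists of a state $\rho$ and a non-negative trace-class operator $\sigma$ on a space $A$, with $D(\rho\|\sigma)<\infty$, and a channel $\cN$ from $A$ to a space $B$. By the data processing inequality~\cite{Lin75}, the \emph{loss}
\begin{align}
\Delta(\rho,\sigma,\cN):=D(\rho\|\sigma)-D\bigl(\cN(\rho)\|\cN(\sigma)\bigr)
\end{align}
is non-negative. Petz showed that it vanishes exactly when one channel undoes $\cN$ on both $\rho$ and $\sigma$~\cite{Pet88,OP93}.

Quantitative versions of this theorem use the \emph{rotated Petz maps}. For $t\in\R$ and $z=1+\ci t$, let $\cR^{[t]}_{\sigma,\cN}$ be the unique channel from the support of $\cN(\sigma)$ to $A$ such that
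\begin{align}\label{eq_rot}
\cR^{[t]}_{\sigma,\cN}\bigl(\cN(\sigma)^{z/2}\,b\,\cN(\sigma)^{\bar z/2}\bigr)=\sigma^{z/2}\,\cN^\dagger(b)\,\sigma^{\bar z/2}\qquad\text{for all bounded } b \ .
\end{align}
The value $t=0$ gives the Petz map, and the other maps arise from it by conjugating the input with $\cN(\sigma)^{-\ci t/2}$ and the output with $\sigma^{\ci t/2}$. None of them depends on $\rho$, and each sends $\cN(\sigma)$ to $\sigma$. A \emph{curve} is a trace-norm continuous family of states $\bt=(\tau_t)_{t\in\R}$, and the \emph{recovered curve} of a triple is
\begin{align}\label{eq_curve}
\tau_t:=(\cR^{[t]}_{\sigma,\cN}\circ\cN)(\rho) \ .
\end{align}
The main theorem of Junge, Renner, Sutter, Wilde, and Winter~\cite[Theorem~2.1]{JRSWW} says that every triple satisfies\footnote{Our $\cR^{[t]}$ is their $\cR^{-t/2}$. The sign does not affect~\eqref{eq_J} because $\beta_0$ is even.}
\begin{align}\label{eq_J}
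\Delta(\rho,\sigma,\cN)\geq-2\intb\log F(\rho,\tau_t)\ ,\qquad \beta_0(t):=\frac{\pi}{2(\cosh(\pi t)+1)} \ .
\end{align}

Two further remainder terms have since been extracted from the same curve. Sutter, Berta, and Tomamichel~\cite{SBT17} proved, in finite dimensions, that
\begin{align}\label{eq_SBT}
\Delta(\rho,\sigma,\cN)\geq\MD\Bigl(\rho\,\Big\|\intb\tau_t\Bigr) \ .
\end{align}
Here $\MD(\rho\|\tau):=\sup_{\cM}D(\cM(\rho)\|\cM(\tau))$ is the measured relative entropy, with $\cM$ ranging over measurements with finitely many outcomes. It is at least $-2\log F(\rho,\tau)$. When the loss is a finite-dimensional conditional mutual information, Rubboli, Arqand, and Wilde~\cite{RAW26} recently improved~\eqref{eq_J} to
\begin{align}\label{eq_RAW}
\Delta(\rho,\sigma,\cN)\geq\intb D^\star(\rho\|\tau_t) \ ,
\end{align}
where
\begin{align}\label{eq_Keyl}
D^\star(\rho\|\tau):=\tr\rho\log\rho-\sum_{k=1}^d(p_k-p_{k+1})\log{\det}_k\,\tau
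\end{align}
is Keyl's rate function~\cite{Key06}. In this formula $p_1\geq\dots\geq p_d$ are the eigenvalues of $\rho$, $p_{d+1}=0$, ${\det}_k$ is the leading $k\times k$ minor in a corresponding eigenbasis, and terms with coefficient zero are omitted. Neither of~\eqref{eq_SBT} and~\eqref{eq_RAW} dominates the other~\cite{RAW26}.

The obvious candidate for a common improvement is $\intb D(\rho\|\tau_t)$. It is not a valid remainder term: by convexity it would allow us to replace $\MD$ by $D$ in~\eqref{eq_SBT}, and Fawzi and Fawzi found examples in which no recovery map permits this~\cite{FF18}. This leaves the question of how much loss a given recovered curve really forces.

\paragraph{Result.} We define a divergence $\bD(\rho\|\bt)$ between a state and a curve, and prove that every triple and its recovered curve satisfy
\begin{align}\label{eq_intro}
\Delta(\rho,\sigma,\cN)\;\geq\;\bD(\rho\|\bt)\;\geq\;\sup_{\cM}\intb D\bigl(\cM(\rho)\|\cM(\tau_t)\bigr) \ .
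\end{align}
For uniformly positive curves in finite dimensions, $\bD(\rho\|\bt)$ is the quantum relative entropy between $\rho$ and a geometric mean of the states $\tau_t$. It is at least as large as each of the remainder terms in~\eqref{eq_J}, \eqref{eq_SBT}, and (in finite dimensions)~\eqref{eq_RAW}, and it can exceed all three at once. The right-hand side of~\eqref{eq_intro} already strengthens~\eqref{eq_SBT}, since the average stands outside the relative entropy.

We also prove a converse. Any state and any curve can be approximated by processing the input and the recovered curve of finite-dimensional triples whose loss tends to $\bD(\rho\|\bt)$. Hence no valid remainder term that depends only on $\rho$ and $\bt$, is monotone under channels, and is lower semicontinuous can exceed $\bD$. One consequence is that $\beta_0$ is the only probability distribution for which~\eqref{eq_J} holds for all triples. The precise statements are Theorems~\ref{thm_main} and~\ref{thm_opt}, Proposition~\ref{prop_explicit}, and Corollary~\ref{cor_avg}.

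\paragraph{History of the problem.} Remainder terms of this kind were conjectured by Li and Winter~\cite{LW18} and first established by Fawzi and Renner~\cite{FR15}. The measured relative entropy entered in~\cite{BHOS15,STH16}, and complex interpolation in~\cite{Wil15}. A bound with the unmeasured relative entropy is known for special channels, such as unital channels with $\sigma=\id$~\cite{BDW16} and thermal operations~\cite{AWWW18}. Versions of~\eqref{eq_J} and~\eqref{eq_SBT} for general von Neumann algebras, which we do not treat, are given in~\cite{FHSW22,JL22,Hol23}. For invertible matrices, Yang~\cite{Yan26} has turned the interpolation argument into an exact integral formula for the loss. Its terms are expressed through an operator function built from $\rho$, $\sigma$, and $\cN$, whereas we ask what can be concluded from $\rho$ and $\bt$ alone.

Our proof of the first inequality in~\eqref{eq_intro} starts from the holomorphic family of~\cite{Wil15,JRSWW}, written as in~\cite{Yan26}, and uses Hirschman's inequality as in~\cite{JRSWW}. The additional ingredient is the matrix factorization theorem of Wiener and Masani~\cite{WM57}, whose use in interpolating families of Hilbert spaces is classical~\cite{CCRSW82}. Divergences of several states based on other geometric means are studied in~\cite{MBV24}. The converse uses an energy ladder as a clock, a familiar device from the theory of quantum reference frames (see, e.g.,~\cite{Abe14}).

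\section{Main results}
Let $\Sigma:=\{z\in\CC:|\re z|<1\}$. For a bounded holomorphic function $g$ on $\Sigma$ we write $g(1+\ci t)$ for its non-tangential boundary value. This exists for almost every $t$, and relations involving it are meant almost everywhere. A measurable family $\bt=(\tau_t)_{t\in\R}$ of operators on a finite-dimensional space is \emph{regular} if $c\,\id\leq\tau_t\leq c^{-1}\id$ for some $c>0$ and all $t$. The following form of the Wiener--Masani theorem is derived in Appendix~\ref{app}.

\begin{lemma}\label{lem_WM}
For every regular family $\bt$ there is exactly one holomorphic matrix function $W$ on $\Sigma$ such that $W$ and $W^{-1}$ are bounded, $W(0)=\id$, and
\begin{align}\label{eq_factor}
W(\ci t)W(\ci t)^\dagger=\id\ ,\qquad W(1+\ci t)W(1+\ci t)^\dagger=\tau_t \ .
\end{align}
\end{lemma}

We call $W$ the \emph{factor} of $\bt$. As $W(\ci t)$ is unitary, $W'(0)$ is Hermitian. We define
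\begin{align}\label{eq_D0}
\Log\bt:=2W'(0)\ ,\qquad \bD_0(\rho\|\bt):=\tr\rho\,(\log\rho-\Log\bt)=D\bigl(\rho\,\|\,\ee^{\Log\bt}\bigr) \ .
\end{align}
The operator $\ee^{\Log\bt}$ is the geometric mean mentioned above. If the $\tau_t$ commute, it equals $\exp\intb\log\tau_t$ (Lemma~\ref{lem_comp}).

To cover arbitrary curves, call a channel $\Lambda$ \emph{strict} if its output is finite-dimensional and $\Lambda(\omega)\geq c\,\id$ for some $c>0$ and all states $\omega$. Then $\Lambda(\bt):=(\Lambda(\tau_t))_t$ is regular, and we set
\begin{align}\label{eq_D}
\bD(\rho\|\bt):=\sup_{\Lambda\ \text{strict}}\bD_0\bigl(\Lambda(\rho)\|\Lambda(\bt)\bigr) \ .
\end{align}
For regular curves the supremum is unnecessary, that is, $\bD=\bD_0$ (Lemma~\ref{lem_prop}).

\begin{theorem}\label{thm_main}
Let $A$ and $B$ be separable Hilbert spaces, $\cN$ a channel from $A$ to $B$, $\sigma$ a non-negative trace-class operator on $A$, and $\rho$ a state with $D(\rho\|\sigma)<\infty$. Then the recovered curve~\eqref{eq_curve} satisfies
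\begin{align}\label{eq_main}
D(\rho\|\sigma)\geq D\bigl(\cN(\rho)\|\cN(\sigma)\bigr)+\bD(\rho\|\bt) \ .
\end{align}
If $A$ and $B$ are finite-dimensional and $\rho$, $\sigma$, $\cN(\sigma)$ are invertible, then $\bt$ is regular and we have the operator inequality
\begin{align}\label{eq_op}
\log\sigma+\cN^\dagger\bigl(\log\cN(\rho)-\log\cN(\sigma)\bigr)\leq\Log\bt \ .
\end{align}
If $A$ is finite-dimensional, $\sigma$ is invertible, and $\cN$ is a partial trace, then~\eqref{eq_main} is an equality for every $\rho$.
\end{theorem}

The next statement turns~\eqref{eq_main} into bounds that involve no factorization.

\begin{proposition}\label{prop_explicit}
Let $\rho$ be a state and $\bt$ a curve on a separable space $A$, and let $\cM$ be a measurement with finitely many outcomes. Then
\begin{align}
\bD(\rho\|\bt)&\geq\intb D\bigl(\cM(\rho)\|\cM(\tau_t)\bigr) \ ,\label{eq_meas}\\
\bD(\rho\|\bt)&\geq-2\intb\log F(\rho,\tau_t) \ .\label{eq_fid}
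\end{align}
If $A$ is finite-dimensional, then also
\begin{align}
\bD(\rho\|\bt)&\geq\intb D^\star(\rho\|\tau_t) \ ,\label{eq_star}\\
\bD(\rho\|\bt)&=\intb D(\rho\|\tau_t)\qquad\text{if the $\tau_t$ commute with each other.}\label{eq_comm}
\end{align}
\end{proposition}

\begin{remark}[Comparison with earlier bounds]
Together with Theorem~\ref{thm_main}, inequality~\eqref{eq_fid} gives~\eqref{eq_J}, inequality~\eqref{eq_meas} gives~\eqref{eq_SBT} by convexity, and~\eqref{eq_star} gives~\eqref{eq_RAW} for all finite-dimensional channels. In~\eqref{eq_comm} the $\tau_t$ need not commute with $\rho$. So in finite dimensions $\MD$ can be replaced by $D$ in~\eqref{eq_SBT} whenever the recovered states commute among themselves.

The improvement is strict already for $\cN=\tr$ and two non-commuting invertible states $\rho,\sigma$ in finite dimensions. Then $\tau_t=\sigma$ and $\bD(\rho\|\bt)=D(\rho\|\sigma)$. This exceeds $\MD(\rho\|\sigma)$~\cite{BFT17}, and hence the fidelity term. It also exceeds $D^\star(\rho\|\sigma)$. Indeed, strict concavity of the logarithm gives $\tr P\log\sigma<\log\det(P\sigma P)$, with the determinant taken on the range of $P$, for every projection $P$ that does not commute with $\sigma$.
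\end{remark}

\begin{remark}
The recovery maps in Theorem~\ref{thm_main} are those of~\cite{JRSWW}, so they remain explicit and independent of $\rho$. What changes is the way their outputs are compared with $\rho$. The geometric mean is a non-linear function of these outputs, and we do not claim that a recovery channel produces it.
\end{remark}

\begin{theorem}[Optimality]\label{thm_opt}
Let $\rho$ be a state and $\bt$ any curve on a separable space $A$. There are finite-dimensional triples $(\rho_k,\sigma_k,\cN_k)$ with recovered curves $\bt^k$, and channels $\cE_k$ from their input spaces to $A$, such that
\begin{align}\label{eq_approx}
\cE_k(\rho_k)\to\rho\qquad\text{and}\qquad\cE_k(\tau^k_t)\to\tau_t
\end{align}
in trace norm, locally uniformly in $t$, and
\begin{align}
\lim_{k\to\infty}\Delta(\rho_k,\sigma_k,\cN_k)=\bD(\rho\|\bt) \ .
\end{align}
Every sequence satisfying~\eqref{eq_approx} has $\liminf_k\Delta(\rho_k,\sigma_k,\cN_k)\geq\bD(\rho\|\bt)$.
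\end{theorem}

\begin{corollary}\label{cor_max}
Let $\Psi(\rho,\bt)\in[0,\infty]$ be defined for states and curves on finite-dimensional spaces. Suppose that $\Psi$ does not increase when one channel is applied to $\rho$ and to all $\tau_t$, and that $\Psi$ is lower semicontinuous for trace-norm convergence that is locally uniform in $t$. Then $\Delta(\rho,\sigma,\cN)\geq\Psi(\rho,\bt)$ holds for all finite-dimensional triples and their recovered curves if and only if $\Psi\leq\bD$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm_main}. For necessity, the sequence of Theorem~\ref{thm_opt} gives $\Psi(\rho,\bt)\leq\liminf_k\Psi(\rho_k,\bt^k)\leq\lim_k\Delta(\rho_k,\sigma_k,\cN_k)=\bD(\rho\|\bt)$.
\end{proof}

The divergence $\bD$ itself has the two properties required of $\Psi$. We establish them in Section~\ref{sec_prop}, along with Proposition~\ref{prop_explicit}. The two theorems are proved in Sections~\ref{sec_main} and~\ref{sec_opt}.

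\section{Properties of the remainder term}\label{sec_prop}
The estimates of this section rest on a boundary form of Hirschman's inequality~\cite{Hir52}. The limiting argument behind it is that of~\cite{JRSWW} and is included in Appendix~\ref{app}.

\begin{lemma}\label{lem_H}
Let $g$ be a bounded holomorphic function from $\Sigma$ to a finite-dimensional Hilbert space, with $\norm{g(0)}=1$ and $\norm{g(\ci t)}\leq1$ for all $t\in\R$. Then
\begin{align}
2\re\langle g(0),g'(0)\rangle\leq\intb\log\norm{g(1+\ci t)}^2 \ .
\end{align}
\end{lemma}

It implies that the factor of $\bt$ is extremal among holomorphic functions that satisfy~\eqref{eq_factor} with inequalities.

\begin{lemma}\label{lem_comp}
Let $\bt$ be a regular family.
\begin{enumerate}
\item[(a)] Let $G$ be a bounded holomorphic matrix function on $\Sigma$ with $G(0)=\id$, $\norm{G(\ci t)}_\infty\leq1$, and $G(1+\ci t)G(1+\ci t)^\dagger\leq a(t)\tau_t$, where $a$ is positive, bounded, and measurable. Then
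\begin{align}
G'(0)+G'(0)^\dagger\leq\Log\bt+\Bigl(\intb\log a(t)\Bigr)\id \ .
\end{align}
\item[(b)] If $\bw$ is also regular and $\tau_t,\omega_t\geq c\,\id$ for all $t$, then
\begin{align}\label{eq_lip}
\norm{\Log\bw-\Log\bt}_\infty\leq\frac1c\intb\norm{\omega_t-\tau_t}_\infty \ .
\end{align}
\item[(c)] If the $\tau_t$ commute with each other, then $\Log\bt=\intb\log\tau_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $W$ be the factor of $\bt$ and $v$ a unit vector. The row vector $g(z)=v^\dagger W(z)^{-1}G(z)$ satisfies $\norm{g(\ci t)}\leq1$ and $\norm{g(1+\ci t)}^2\leq a(t)$. Moreover $g(0)=v^\dagger$ and
\[
2\re\langle g(0),g'(0)\rangle=v^\dagger\bigl(G'(0)+G'(0)^\dagger-2W'(0)\bigr)v \ .
\]
The claim follows from Lemma~\ref{lem_H}.

(b) Apply (a) with $G$ the factor of $\bw$ and $a(t)=1+\norm{\omega_t-\tau_t}_\infty/c$, and use $\log(1+x)\leq x$. Then exchange the two families.

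(c) In a common eigenbasis the factor is diagonal, by uniqueness, so it suffices to treat scalars. The constant family $1$ has factor $1$. Comparing $\bt$ with it through (a), once with $a(t)=\tau_t$ and once in the other direction with $a(t)=1/\tau_t$, gives the two inequalities needed.
\end{proof}

To pass from regular to general curves we fix non-zero finite-rank projections $P_m$ increasing to $\id_A$, with $P_m=\id_A$ if $A$ is finite-dimensional, and put
\begin{align}\label{eq_Lm}
\Lambda_m(X):=\bigl(1-\tfrac1m\bigr)P_mXP_m+\Bigl(\tr X-\bigl(1-\tfrac1m\bigr)\tr P_mX\Bigr)\frac{P_m}{\tr P_m} \ .
\end{align}
This is a strict channel into $P_mA$. Furthermore $\Lambda_m(\omega)\to\omega$ in trace norm, uniformly on compact sets of states.

\begin{lemma}\label{lem_prop}
The divergence $\bD$ takes values in $[0,\infty]$ and has the following properties.
\begin{enumerate}
\item[(a)] $\bD(\cE(\rho)\|\cE(\bt))\leq\bD(\rho\|\bt)$ for every channel $\cE$.
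\item[(b)] If $\rho_k\to\rho$ and $\tau^k_t\to\tau_t$ in trace norm for each $t$, then $\bD(\rho\|\bt)\leq\liminf_k\bD(\rho_k\|\bt^k)$.
\item[(c)] $\bD(\rho\|\bt)=\bD_0(\rho\|\bt)$ for every regular curve $\bt$.
\end{enumerate}
\end{lemma}
\begin{proof}
The choice $\Lambda=\tr$ in~\eqref{eq_D} shows $\bD\geq0$. Part (a) holds because $\Lambda\circ\cE$ is strict whenever $\Lambda$ is. For a fixed strict $\Lambda$, inequality~\eqref{eq_lip} and dominated convergence give $\bD_0(\Lambda(\rho_k)\|\Lambda(\bt^k))\to\bD_0(\Lambda(\rho)\|\Lambda(\bt))$, which implies (b).

For (c), the channels $\Lambda_m$ and~\eqref{eq_lip} yield $\bD\geq\bD_0$. It remains to show that $\bD_0$ does not increase under a strict channel $\Lambda$. Let $W$ and $\widetilde W$ be the factors of $\bt$ and $\Lambda(\bt)$, and set
\begin{align}
Y(z):=\Lambda(\rho)^{z/2}\,\widetilde W(z)^{-1}\ ,\qquad g(z):=\tr\bigl[\Lambda^\dagger(Y(z))\,W(z)\,\rho^{1-z/2}\bigr] \ ,
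\end{align}
with powers of $\rho$ taken on its support. Then $g(0)=1$. On the imaginary axis $Y$ and $W$ are unitary, and $\Lambda^\dagger$ contracts the operator norm, so $|g(\ci t)|\leq1$. At $z=1+\ci t$ we have $\norm{\rho^{1-z/2}}_2=1$. The Cauchy--Schwarz inequality and the Schwarz inequality $\Lambda^\dagger(Y)^\dagger\Lambda^\dagger(Y)\leq\Lambda^\dagger(Y^\dagger Y)$ therefore give
\begin{align}
|g(z)|^2\leq\tr\bigl[\Lambda^\dagger(Y)^\dagger\Lambda^\dagger(Y)\,\tau_t\bigr]\leq\tr\bigl[Y\Lambda(\tau_t)Y^\dagger\bigr]=\tr\Lambda(\rho)=1 \ .
\end{align}
Since $2g'(0)=\bD_0(\Lambda(\rho)\|\Lambda(\bt))-\bD_0(\rho\|\bt)$, Lemma~\ref{lem_H} completes the proof.
\end{proof}

An isometric embedding can be undone by a channel, so by (a) it leaves $\bD$ unchanged. The three parts of the lemma then give, for every state and curve,
\begin{align}\label{eq_limit}
\bD(\rho\|\bt)=\lim_{m\to\infty}\bD_0\bigl(\Lambda_m(\rho)\|\Lambda_m(\bt)\bigr) \ .
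\end{align}

\begin{proof}[Proof of Proposition~\ref{prop_explicit}]
We begin with~\eqref{eq_comm}. In finite dimensions $\Lambda_m$ is a depolarizing channel and preserves commutativity. By~\eqref{eq_limit} and Lemma~\ref{lem_comp}(c),
\[
\bD(\rho\|\bt)=\lim_{m\to\infty}\intb D\bigl(\Lambda_m(\rho)\|\Lambda_m(\tau_t)\bigr) \ .
\]
The limit is at most $\intb D(\rho\|\tau_t)$ by data processing. It is at least this value by Fatou's lemma and the lower semicontinuity of $D$. Inequality~\eqref{eq_meas} follows by applying~\eqref{eq_comm} to $\cM(\rho)$ and $\cM(\bt)$ and using Lemma~\ref{lem_prop}(a).

For the other two inequalities let $\bt$ first be regular, with factor $W$. The function $g(z)=\tr[\rho^{1-z/2}W(z)]$ satisfies $g(0)=1$, $|g(\ci t)|\leq1$, and $2g'(0)=-\bD_0(\rho\|\bt)$, as well as
\[
|g(1+\ci t)|\leq\norm{\rho^{1/2}W(1+\ci t)}_1=F(\rho,\tau_t) \ .
\]
Lemma~\ref{lem_H} gives~\eqref{eq_fid}. Next let $\Pi_k$ project onto the first $k$ eigenvectors of $\rho$, and take $g(z)={\det}_k\,W(z)$. From $W\Pi_kW^\dagger\leq WW^\dagger$ we obtain $|g(\ci t)|\leq1$ and $|g(1+\ci t)|^2\leq{\det}_k\,\tau_t$. Hence Lemma~\ref{lem_H} gives
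\[
\tr(\Pi_k\Log\bt)=2g'(0)\leq\intb\log{\det}_k\,\tau_t \ .
\]
Since $\rho=\sum_k(p_k-p_{k+1})\Pi_k$, this proves~\eqref{eq_star}.

For a general curve apply these inequalities to $\Lambda_m(\rho)$ and $\Lambda_m(\bt)$, and use~\eqref{eq_limit} and Fatou's lemma. For~\eqref{eq_fid} this uses the continuity of $F$. For~\eqref{eq_star} it uses that $\Lambda_m$ preserves the ordered eigenbasis of $\rho$, and that $-\log{\det}_k$ is non-negative and lower semicontinuous on states.
\end{proof}

\section{Proof of Theorem~\ref{thm_main}}\label{sec_main}
Rescaling $\sigma$ changes neither the loss, the recovered curve, nor the left-hand side of~\eqref{eq_op}, so we may take $\tr\sigma=1$. After restricting $A$ and $B$ to the supports of $\sigma$ and $\cN(\sigma)$, we may also assume that both states are faithful.

\subsection*{Step 1: Finite-dimensional Hilbert spaces}
Suppose first that $\rho$ is invertible. Then $\rho\geq c\,\sigma$ for some $c>0$. Thus $\tau_t\geq c\,\sigma$ for all $t$, and $\bt$ is regular. Put
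\begin{align}
Y(z):=\cN(\sigma)^{-z/2}\cN(\rho)^{z/2}\ ,\qquad G(z):=\sigma^{z/2}\,\cN^\dagger(Y(z)) \ .
\end{align}
The function $G$ is bounded and holomorphic on $\Sigma$, with $G(0)=\id$. As $Y(\ci t)$ is unitary, $\norm{G(\ci t)}_\infty\leq1$. At $z=1+\ci t$, the Schwarz inequality and~\eqref{eq_rot} give
\begin{align}\label{eq_schwarz}
G(z)G(z)^\dagger\leq\sigma^{z/2}\,\cN^\dagger\bigl(Y(z)Y(z)^\dagger\bigr)\,\sigma^{\bar z/2}=\tau_t \ .
\end{align}
The left-hand side of~\eqref{eq_op} is $G'(0)+G'(0)^\dagger$, so~\eqref{eq_op} follows from Lemma~\ref{lem_comp}(a) with $a=1$. Taking the expectation in $\rho$ yields~\eqref{eq_main}.

If $\cN$ is a partial trace, then $\cN^\dagger(Y)=Y\otimes\id$. In this case $G^{-1}$ is bounded on $\Sigma$, $G(\ci t)$ is unitary, and~\eqref{eq_schwarz} is an equality. Hence $G$ is the factor of $\bt$, and~\eqref{eq_op} and~\eqref{eq_main} are equalities.

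For arbitrary $\rho$ consider the channel $\cE_\eps(X)=(1-\eps)X+\eps\,(\tr X)\,\sigma$. The state $\cE_\eps(\rho)$ is invertible for $0<\eps<1$, and its recovered curve is $\cE_\eps(\bt)$. As $\eps\searrow0$ its loss converges to $\Delta(\rho,\sigma,\cN)$, while $\bD(\cE_\eps(\rho)\|\cE_\eps(\bt))\to\bD(\rho\|\bt)$ by Lemma~\ref{lem_prop}(a) and (b). So both the inequality and the equality case extend to $\rho$.

\subsection*{Step 2: Extension to separable Hilbert spaces}
We truncate with spectral projections of $\sigma$ and $\cN(\sigma)$, because these commute with the rotations.

Let $B$ be finite-dimensional and $A$ separable. Choose finite-rank spectral projections $\Pi_m$ of $\sigma$ increasing to $\id_A$, and put
\[
\lambda_m:=\tr\Pi_m\rho\ ,\qquad\rho_m:=\Pi_m\rho\Pi_m/\lambda_m\ ,\qquad\sigma_m:=\Pi_m\sigma \ .
\]
For large $m$ we have $\lambda_m>0$, the operator $\cN(\sigma_m)$ is invertible, and Step~1 applies to $\rho_m$, $\sigma_m$, and the restriction of $\cN$ to $\Pi_mA$. With $z=1+\ci t$, the recovered states are
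\[
\Pi_m\,\sigma^{z/2}\,\cN^\dagger\bigl(\cN(\sigma_m)^{-z/2}\cN(\rho_m)\cN(\sigma_m)^{-\bar z/2}\bigr)\,\sigma^{\bar z/2}\,\Pi_m \ .
\]
The argument of $\cN^\dagger$ converges in norm, and $\Pi_m\sigma^{z/2}\to\sigma^{z/2}$ in Hilbert--Schmidt norm, so these states converge to $\tau_t$ in trace norm. Also $D(\cN(\rho_m)\|\cN(\sigma_m))\to D(\cN(\rho)\|\cN(\sigma))$. Data processing for the channel $X\mapsto\Pi_mX\Pi_m\oplus\tr(\Pi_m^\perp X)$ shows that
\[
D(\rho\|\sigma)\geq\lambda_mD(\rho_m\|\sigma_m)+\lambda_m\log\lambda_m+(1-\lambda_m)\log(1-\lambda_m) \ .
\]
Hence $\limsup_mD(\rho_m\|\sigma_m)\leq D(\rho\|\sigma)$, and~\eqref{eq_main} follows from Lemma~\ref{lem_prop}(b).

Now let $B$ be infinite-dimensional. Choose finite-rank spectral projections $Q_n$ of $\cN(\sigma)$ increasing to $\id_B$, and put $\cC_n(X):=Q_nXQ_n\oplus\tr(Q_n^\perp X)$. The previous paragraph applies to $\cN_n:=\cC_n\circ\cN$. Its recovered states are $\sigma^{z/2}\cN^\dagger(b)\sigma^{\bar z/2}$, where
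\[
b=\cC_n^\dagger\bigl(\cN_n(\sigma)^{-z/2}\cN_n(\rho)\cN_n(\sigma)^{-\bar z/2}\bigr) \ .
\]
By~\eqref{eq_rot} they equal $\cR^{[t]}_{\sigma,\cN}(X_n)$, with
\[
X_n:=\cN(\sigma)^{z/2}\,b\,\cN(\sigma)^{\bar z/2}=Q_n\cN(\rho)Q_n+\frac{\tr Q_n^\perp\cN(\rho)}{\tr Q_n^\perp\cN(\sigma)}\,Q_n^\perp\cN(\sigma) \ .
\]
Since $X_n\to\cN(\rho)$ in trace norm, they converge to $\tau_t$. Lower semicontinuity of the relative entropy~\cite{OP93}, applied on $B\oplus\CC$, gives $\liminf_nD(\cN_n(\rho)\|\cN_n(\sigma))\geq D(\cN(\rho)\|\cN(\sigma))$. Another application of Lemma~\ref{lem_prop}(b) proves~\eqref{eq_main}. \qed

\section{Proof of Theorem~\ref{thm_opt}}\label{sec_opt}
The last assertion of the theorem follows from Theorem~\ref{thm_main} and Lemma~\ref{lem_prop}(a) and (b). It therefore suffices to find a sequence that satisfies~\eqref{eq_approx} and has $\limsup_k\Delta(\rho_k,\sigma_k,\cN_k)\leq\bD(\rho\|\bt)$. We obtain one by applying the next lemma to $\Lambda_k(\rho)$ and $\Lambda_k(\bt)$, with $\Lambda_k$ as in~\eqref{eq_Lm}, $T=k$, and $\eps=1/k$.

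\begin{lemma}\label{lem_real}
Let $\rho$ be a state and $\bt$ a regular curve on a space $A$ of finite dimension $d$, and let $T,\eps>0$. There are a finite-dimensional triple $(\hat\rho,\hat\sigma,\hat\cN)$, with recovered states $\hat\tau_t$, and a channel $\cE$ such that
\begin{align}\label{eq_real}
\cE(\hat\rho)=\rho\ ,\qquad\sup_{|t|\leq T}\norm{\cE(\hat\tau_t)-\tau_t}_1\leq4\eps\ ,\qquad\Delta(\hat\rho,\hat\sigma,\hat\cN)\leq\bD_0(\rho\|\bt)+3\eps \ .
\end{align}
\end{lemma}

The idea is to let a clock control the unitary values of the factor of $\bt$. If the reference operator is the exponential of the clock's generator, its powers in~\eqref{eq_rot} shift the argument of the factor from the imaginary axis to the line $\re z=1$, where the factor produces $\tau_t$. The proof has four steps.

\subsection*{Step 1: A periodic factor}
For $L>2T$ let $\bt^L$ be the $L$-periodic family that agrees with $\bt$ on $[-L/2,L/2)$. By~\eqref{eq_lip} we can fix $L$ so that $\norm{\Log\bt^L-\Log\bt}_\infty\leq\eps$. Let $W$ be the factor of $\bt^L$ and let $\Omega:=W(\ci L)$, which is unitary. Uniqueness in Lemma~\ref{lem_WM} gives $W(z+\ci L)=W(z)\Omega$.

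Roots of unity are dense in the circle. Hence there is a Hermitian $E$ that commutes with $\Omega$, satisfies $0\leq E\leq\frac\eps2\id$, and makes $\Omega\ee^{-\ci LE}$ a matrix of finite order $r$. The function $U(z):=W(z)\ee^{-zE}$ then has period $\ci\ell$, where $\ell:=rL$. It is unitary on the imaginary axis, $U(0)=\id$, and
\begin{align}\label{eq_U}
\ee^{-\eps}\tau^L_t\leq U(1+\ci t)U(1+\ci t)^\dagger\leq\tau^L_t\ ,\qquad2U'(0)\geq\Log\bt-2\eps\,\id \ .
\end{align}
With $\kappa:=2\pi/\ell$ we expand $U(z)=\sum_{j\in\Z}u_j\ee^{j\kappa z}$. Because $U$ is bounded on $\Sigma$, we have $\norm{u_j}_\infty=O(\ee^{-\kappa|j|})$. By dominated convergence, the boundary function $s\mapsto U(1+\ci s)$ has Fourier coefficients $u_j\ee^{j\kappa}$.

\subsection*{Step 2: Construction of the triple}
The clock is $\cH:=L^2(\R/\ell\Z,\di s/\ell)$, with orthonormal basis $e_j(s)=\ee^{\ci j\kappa s}$ and generator $K:=-2\ci\,\partial_s$, so that $Ke_j=2\kappa j\,e_j$. For $\re z\in\{0,1\}$ let $V_z$ be multiplication by $U(z+\ci s)$ on $A\otimes\cH$. Then $V_0$ is unitary, $V_{1+\ci t}$ is a contraction by~\eqref{eq_U}, and
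\begin{align}\label{eq_entries}
\langle e_j|V_z|e_k\rangle=u_{j-k}\,\ee^{(j-k)\kappa z} \ .
\end{align}
Let $Q_n$ project onto $C_n:=\operatorname{span}\{e_j:|j|\leq n\}$. Denote by $K_n$ and $V_{z,n}$ the compressions of $K$ to $C_n$ and of $V_z$ to $A\otimes C_n$. Suppressing factors $\id_A$, we read off from~\eqref{eq_entries} that
\begin{align}\label{eq_shift}
V_{z,n}=\ee^{zK_n/2}\,V_{0,n}\,\ee^{-zK_n/2} \ .
\end{align}

The map $\cT(X):=\tr_A(V_{0,n}^\dagger XV_{0,n})$ from $A\otimes C_n$ to $C_n$ is completely positive and does not increase the trace. We claim that
\begin{align}\label{eq_sub}
\cT(\id_A\otimes\ee^{K_n})=\ee^{K_n/2}\,\tr_A(V_{1,n}^\dagger V_{1,n})\,\ee^{K_n/2}\leq\ee^{K_n} \ .
\end{align}
The equality follows from~\eqref{eq_shift}. For the inequality note that $V_{1,n}^\dagger V_{1,n}\leq Q_nV_1^\dagger V_1Q_n$, and that $\tr_A(V_1^\dagger V_1)$ is multiplication by $\norm{U(1+\ci s)}_2^2\leq\tr\tau^L_s=1$.

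We complete $\cT$ to the channel $\cT_+(X):=\cT(X)\oplus(\tr X-\tr\cT(X))$ with output space $C_n\oplus\CC$, and define
\[
Z_n:=\tr\ee^{K_n}\ ,\qquad\gamma:=\ee^{K_n}\oplus dZ_n\ ,\qquad J:=\gamma-\cT_+(\id_A\otimes\ee^{K_n}) \ .
\]
By~\eqref{eq_sub} we have $J\geq0$, and $\tr J=Z_n$. On the input space $(A\otimes C_n)\oplus\CC$ define two channels, both of which discard off-diagonal blocks, by
\[
\hat\cN(X\oplus x):=\cT_+(X)+x\,J/Z_n\ ,\qquad\cE(X\oplus x):=\tr_{C_n}X+x\,\rho \ .
\]
Finally, for $1\leq m\leq n$ put $\phi:=m^{-1/2}\sum_{j=0}^{m-1}e_j$ and
\[
\hat\sigma:=(\id_A\otimes\ee^{K_n})\oplus Z_n\ ,\qquad\hat\rho:=(\rho\otimes\proj\phi)\oplus0 \ .
\]
Then $\hat\sigma$ and $\hat\cN(\hat\sigma)=\gamma$ are invertible, and $\cE(\hat\rho)=\rho$. We show that the remaining claims in~\eqref{eq_real} hold if first $m$ and then $n$ is taken large enough.

\subsection*{Step 3: The loss}
The state $\omega:=\tr_A[V_0^\dagger(\rho\otimes\proj\phi)V_0]$ on $\cH$ has rank at most $d^2$ and does not depend on $n$. We have $\hat\cN(\hat\rho)=\omega_n\oplus\delta_n$, where $\omega_n:=Q_n\omega Q_n$ and $\delta_n:=1-\tr\omega_n$. With $H$ the von Neumann entropy, the loss is
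\begin{align}
\Delta(\hat\rho,\hat\sigma,\hat\cN)=\tr\rho\log\rho-\langle\phi|K|\phi\rangle+H(\omega_n\oplus\delta_n)+\tr\omega_nK_n+\delta_n\log(dZ_n) \ .
\end{align}
Fix $m$. By~\eqref{eq_entries}, $\langle e_j|\omega|e_j\rangle$ decays exponentially in $|j|$. So $\delta_n$ decays exponentially, while $\log Z_n=O(n)$. The entropy is uniformly continuous in trace norm on states of rank at most $d^2+1$. On smooth functions, $V_0KV_0^\dagger-K$ is multiplication by $-2U'(\ci s)U(\ci s)^\dagger$. These facts give
\begin{align}\label{eq_lossn}
\lim_{n\to\infty}\Delta(\hat\rho,\hat\sigma,\hat\cN)=\tr\rho\log\rho+H(\omega)-2\int_0^\ell\frac{\di s}{\ell}\,|\phi(s)|^2\,\tr\bigl[\rho\,U'(\ci s)U(\ci s)^\dagger\bigr] \ .
\end{align}
Now let $m\to\infty$. The function $|\phi|^2$ is the Fej\'er kernel, which concentrates at $s=0$. Since $U(0)=\id$, we get $\norm{(V_0^\dagger-\id)(v\otimes\phi)}\to0$ for each $v\in A$. It follows that
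\begin{align}\label{eq_pure}
\eta_m:=\norm{\omega-\proj\phi}_1\to0
\end{align}
and, by the rank bound, that $H(\omega)\to0$. The right-hand side of~\eqref{eq_lossn} thus tends to $\tr\rho\,(\log\rho-2U'(0))$. By~\eqref{eq_U} this is at most $\bD_0(\rho\|\bt)+2\eps$, which proves the bound on the loss.

\subsection*{Step 4: The recovered states}
Let $z=1+\ci t$. We evaluate~\eqref{eq_rot} with $b=\gamma^{-z/2}\hat\cN(\hat\rho)\gamma^{-\bar z/2}$. In $\hat\cN^\dagger(b)$ we keep only the contribution of $\cT^\dagger(Y)=V_{0,n}(\id_A\otimes Y)V_{0,n}^\dagger$, the other contributions being non-negative. By~\eqref{eq_shift} this gives
\begin{align}\label{eq_Y}
\cE(\hat\tau_t)\geq Y_t:=\tr_{C_n}\bigl[V_{z,n}(\id_A\otimes\omega_n)V_{z,n}^\dagger\bigr] \ .
\end{align}
Replacing $\omega_n$ by $\proj\phi$ changes $Y_t$ by at most $d\,\eta_m$ in trace norm. For fixed $v\in A$ and $k\in\Z$, equation~\eqref{eq_entries} shows that $\norm{(\id-Q_n)V_z(v\otimes e_k)}$ does not depend on $t$, and it tends to zero as $n\to\infty$. After the replacement, the operator therefore converges as $n\to\infty$, uniformly in $t$, to
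\[
\tr_{\cH}\bigl[V_z(\id_A\otimes\proj\phi)V_z^\dagger\bigr]=\int_0^\ell\frac{\di s}{\ell}\,|\phi(s)|^2\,U(z+\ci s)U(z+\ci s)^\dagger \ .
\]
By~\eqref{eq_U} this is within $\eps$ of $\int_0^\ell\frac{\di s}{\ell}|\phi(s)|^2\tau^L_{t+s}$ in trace norm. The family $\bt^L$ is bounded and is continuous on $(-L/2,L/2)$, so by Fej\'er's theorem the last integral tends to $\tau_t$ as $m\to\infty$, uniformly for $|t|\leq T$.

Using~\eqref{eq_pure}, we conclude that $\norm{Y_t-\tau_t}_1\leq2\eps$ for $|t|\leq T$ once $m$ and then $n$ are large. In that case~\eqref{eq_Y} implies $\norm{\cE(\hat\tau_t)-Y_t}_1=1-\tr Y_t\leq2\eps$. This proves Lemma~\ref{lem_real} and with it Theorem~\ref{thm_opt}. \qed

\section{Refinements of other entropy inequalities}
In this section all spaces are finite-dimensional. Strong subadditivity and the concavity of the conditional entropy both follow from data processing for a partial trace. The refinements of them in~\cite[Section~4]{JRSWW} therefore improve as well, and they become identities when the reference state has full rank.

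\begin{corollary}[Strong subadditivity]
Let $\rho_{ABC}$ be a state and $\tau_t:=\cR^{[t]}_{\rho_{BC},\tr_C}(\rho_{AB})$, where the map acts on $B$ only. For every measurement $\cM$ on $A\otimes B\otimes C$ with finitely many outcomes,
\begin{align}
I(A:C|B)_\rho\geq\bD(\rho_{ABC}\|\bt)\geq\intb D\bigl(\cM(\rho_{ABC})\|\cM(\tau_t)\bigr) \ .
\end{align}
The first inequality is an equality if $\rho_{BC}$ is invertible.
\end{corollary}
\begin{proof}
The conditional mutual information is the loss of $(\rho_{ABC},\id_A\otimes\rho_{BC},\tr_C)$, and $\bt$ is the recovered curve of this triple. Apply Theorem~\ref{thm_main} and~\eqref{eq_meas}.
\end{proof}

\begin{corollary}[Concavity of conditional entropy]
Let $\rho_{AB}=\sum_x\nu(x)\rho^x_{AB}$ be a finite mixture of states with positive weights, and let $\tau^x_t:=\cR^{[t]}_{\rho_{AB},\tr_A}(\rho^x_B)$. Then
\begin{align}
H(A|B)_\rho-\sum_x\nu(x)H(A|B)_{\rho^x}\geq\sum_x\nu(x)\,\bD(\rho^x_{AB}\|\bt^x) \ ,
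\end{align}
with equality if $\rho_{AB}$ is invertible.
\end{corollary}
\begin{proof}
The left-hand side equals $\sum_x\nu(x)\Delta(\rho^x_{AB},\rho_{AB},\tr_A)$, and Theorem~\ref{thm_main} applies to each term.
\end{proof}

\section{Averages of rotated Petz maps}
Every Borel probability measure $\mu$ on $\R$ defines a recovery channel $\int\mu(\di t)\,\cR^{[t]}_{\sigma,\cN}$ that does not depend on $\rho$. It returns the state $\tau_\mu:=\int\mu(\di t)\,\tau_t$. We can now decide how well this channel performs when $\mu$ is fixed independently of the triple.

\begin{corollary}\label{cor_avg}
For a Borel probability measure $\mu$ on $\R$ and a number $\lambda>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mu(\di t)\leq\lambda\,\beta_0(t)\,\di t$.
\item[(ii)] $\MD(\rho\|\tau_\mu)\leq\lambda\,\Delta(\rho,\sigma,\cN)$ for all triples.
\item[(iii)] $-2\log F(\rho,\tau_\mu)\leq\lambda\,\Delta(\rho,\sigma,\cN)$ for all finite-dimensional triples.
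\end{enumerate}
Moreover, let $\mu$ be arbitrary and let $\mu_{\mathrm{ac}}$ be its absolutely continuous part with respect to Lebesgue measure. Then
\begin{align}\label{eq_ac}
\lim_{\delta\searrow0}\ \inf\bigl\{F(\rho,\tau_\mu)^2:\Delta(\rho,\sigma,\cN)\leq\delta\bigr\}=\mu_{\mathrm{ac}}(\R) \ ,
\end{align}
where the infimum is over triples of all finite dimensions.
\end{corollary}
\begin{proof}
Assume (i). By convexity and non-negativity of the relative entropy, \eqref{eq_meas}, and Theorem~\ref{thm_main}, every measurement satisfies
\[
D\bigl(\cM(\rho)\|\cM(\tau_\mu)\bigr)\leq\lambda\intb D\bigl(\cM(\rho)\|\cM(\tau_t)\bigr)\leq\lambda\,\Delta(\rho,\sigma,\cN) \ .
\]
This is (ii), which implies (iii) because $\MD\geq-2\log F$.

For a bounded continuous function $f\geq0$ consider the qubit state and curve
\begin{align}\label{eq_test}
\rho=\operatorname{diag}(1,0)\ ,\qquad\tau_t=\operatorname{diag}\bigl(\ee^{-f(t)},1-\ee^{-f(t)}\bigr) \ .
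\end{align}
They satisfy $F(\rho,\tau_\mu)^2=\int\ee^{-f}\di\mu$, and $\bD(\rho\|\bt)=\intb f(t)$ by~\eqref{eq_comm}. If (iii) holds, Corollary~\ref{cor_max} applies to $\Psi(\rho,\bt)=-\frac2\lambda\log F(\rho,\tau_\mu)$ and yields
\[
-\log\int\ee^{-f}\di\mu\leq\lambda\intb f(t) \ .
\]
Replace $f$ by $xf$, divide by $x$, and let $x\searrow0$. We obtain $\int f\di\mu\leq\lambda\intb f(t)$ for all such $f$, which is (i).

We turn to~\eqref{eq_ac}. For the lower bound we may assume $\mu_{\mathrm{ac}}\neq0$. Let $\mu_k$ be the measure whose density is the minimum of $k\beta_0$ and the density of $\mu_{\mathrm{ac}}$. Its mass $w_k$ is positive and increases to $\mu_{\mathrm{ac}}(\R)$. We have $\tau_\mu\geq w_k\tau_{\mu_k/w_k}$, and $\mu_k/w_k$ satisfies (i) with $\lambda=k/w_k$. Hence $F(\rho,\tau_\mu)^2\geq w_k\ee^{-k\delta/w_k}$ whenever the loss is at most $\delta$. Let $\delta\searrow0$ and then $k\to\infty$.

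For the upper bound fix $\delta,\eps>0$. Choose a compact set $S$ of Lebesgue measure zero with $\mu(S)\geq1-\mu_{\mathrm{ac}}(\R)-\eps$. Then choose a bounded continuous $f\geq0$ with $\ee^{-f}\leq\eps$ on $S$ and $\intb f(t)<\delta$. Apply Theorem~\ref{thm_opt} to~\eqref{eq_test}. The resulting triples eventually have loss below $\delta$. Since channels do not decrease the fidelity,
\[
\limsup_{k\to\infty}F(\rho_k,\tau^k_\mu)^2\leq\int\ee^{-f}\di\mu\leq\mu_{\mathrm{ac}}(\R)+2\eps \ . \qedhere
\]
\end{proof}

For $\lambda=1$, condition (i) forces $\mu(\di t)=\beta_0(t)\di t$. If~\eqref{eq_J} holds with a probability measure $\mu$ in place of $\beta_0$, then concavity of $\log F$ gives (iii) with $\lambda=1$. So $\beta_0$ is the only probability distribution that can appear in~\eqref{eq_J}, and likewise in~\eqref{eq_SBT}.

\section{Conclusion}
The relative entropy lost in a channel between separable Hilbert spaces is at least $\bD(\rho\|\bt)$, where $\bt$ is the curve of states returned by the rotated Petz maps. Among monotone, lower semicontinuous functions of $\rho$ and $\bt$, the valid remainder terms are exactly those bounded by $\bD$. A proposed recovery inequality of this kind can thus be tested on arbitrary curves of states, without reference to $\sigma$ or $\cN$, as we did in Corollary~\ref{cor_avg}.

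The converse uses triples of unbounded dimension, so it leaves room for better bounds in a fixed dimension. It also concerns only the states returned by rotated Petz maps and does not restrict bounds for other recovery channels.

\appendix
\section{Proofs of Lemmas~\ref{lem_WM} and~\ref{lem_H}}\label{app}
A conformal map of the strip $0<\re z<1$ onto the unit disc preserves boundary null sets and non-tangential limits. We may therefore use the following two classical results on the strip.
\begin{enumerate}
\item[(A)] \cite[Theorem~7.13]{WM57} Let $w$ be an integrable function on the unit circle with values in the positive definite matrices, and suppose that $\log\det w$ is integrable. Then there is a matrix function $W$ with entries in the Hardy space $H^2$ such that $\det W$ is outer and $WW^\dagger=w$ almost everywhere on the circle.
\item[(B)] \cite[Chapter~II, Section~4]{Gar81} If $h$ is bounded and holomorphic on the disc, then $\log|h|$ is at most the Poisson integral of its boundary values.
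\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem_WM}]
Apply (A) with $w=\id$ on the imaginary axis and $w(1+\ci t)=\tau_t$. The function $W$ is bounded because its boundary values are. The outer function $\det W$ is bounded away from zero on the boundary, hence also inside, and so $W^{-1}$ is bounded.

For $-1<\re z<0$ set $W(z):=(W(-\bar z)^\dagger)^{-1}$. The two halves are bounded and holomorphic. Their limits on the imaginary axis agree almost everywhere, because these limits are unitary. Thus $W$ solves the Cauchy--Riemann equation on $\Sigma$ in the sense of distributions, and it extends holomorphically across the axis. Multiplying on the right by the unitary $W(0)^\dagger$ arranges $W(0)=\id$.

If $W_1$ and $W_2$ both have the stated properties, then $X:=W_1^{-1}W_2$ and $X^{-1}$ are bounded and have unitary boundary values on $0<\re z<1$. Both are therefore contractions there, so $X^\dagger=X^{-1}$. This makes $X^\dagger$ holomorphic as well as antiholomorphic. Hence $X$ is constant and equals $X(0)=\id$.
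\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_H}]
For $\theta\in(0,1)$, the harmonic measure of the strip $0<\re z<1$ at $\theta$ has density $\theta\beta_\theta(t)$ on the line $1+\ci\R$, where
\[
\beta_\theta(t)=\frac{\sin(\pi\theta)}{2\theta\,(\cosh(\pi t)+\cos(\pi\theta))}
\]
is a probability density~\cite{Hir52}. For small $\theta$ we have $g(\theta)\neq0$. Apply (B) to $h(z)=\langle g(\theta),g(z)\rangle/\norm{g(\theta)}$. The contribution of the imaginary axis is non-positive, so
\[
\frac1\theta\log\norm{g(\theta)}^2\leq\int_\R\di t\,\beta_\theta(t)\log\norm{g(1+\ci t)}^2 \ .
\]
As $\theta\searrow0$ the left-hand side tends to $2\re\langle g(0),g'(0)\rangle$, and $\beta_\theta\to\beta_0$ pointwise. Let $C$ be an upper bound for $\log\norm{g}^2$. Fatou's lemma, applied to the non-negative functions $\beta_\theta(t)\,(C-\log\norm{g(1+\ci t)}^2)$, gives the claim.
\end{proof}

\begin{thebibliography}{99}
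\small
\bibitem{Abe14} J.~{\AA}berg. Catalytic coherence. \emph{Phys. Rev. Lett.}, 113:150402, 2014.

\bibitem{AWWW18} \'A.~M. Alhambra, S.~Wehner, M.~M. Wilde, and M.~P. Woods. Work and reversibility in quantum thermodynamics. \emph{Phys. Rev. A}, 97:062114, 2018.

\bibitem{BFT17} M.~Berta, O.~Fawzi, and M.~Tomamichel. On variational expressions for quantum relative entropies. \emph{Lett. Math. Phys.}, 107:2239--2265, 2017.

\bibitem{BHOS15} F.~G. S.~L. Brand\~ao, A.~W. Harrow, J.~Oppenheim, and S.~Strelchuk. Quantum conditional mutual information, reconstructed states, and state redistribution. \emph{Phys. Rev. Lett.}, 115:050501, 2015.

\bibitem{BDW16} F.~Buscemi, S.~Das, and M.~M. Wilde. Approximate reversibility in the context of entropy gain, information gain, and complete positivity. \emph{Phys. Rev. A}, 93:062314, 2016.

\bibitem{CCRSW82} R.~R. Coifman, M.~Cwikel, R.~Rochberg, Y.~Sagher, and G.~Weiss. A theory of complex interpolation for families of Banach spaces. \emph{Adv. Math.}, 43:203--229, 1982.

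\bibitem{FHSW22} T.~Faulkner, S.~Hollands, B.~Swingle, and Y.~Wang. Approximate recovery and relative entropy I: General von Neumann subalgebras. \emph{Commun. Math. Phys.}, 389:349--397, 2022.

\bibitem{FF18} H.~Fawzi and O.~Fawzi. Efficient optimization of the quantum relative entropy. \emph{J. Phys. A}, 51:154003, 2018.

\bibitem{FR15} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Commun. Math. Phys.}, 340:575--611, 2015.

\bibitem{Gar81} J.~B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{Hir52} I.~I. Hirschman. A convexity theorem for certain groups of transformations. \emph{J. Analyse Math.}, 2:209--218, 1952.

\bibitem{Hol23} S.~Hollands. Trace- and improved data-processing inequalities for von Neumann algebras. \emph{Publ. RIMS Kyoto Univ.}, 59:687--729, 2023.

\bibitem{JL22} M.~Junge and N.~LaRacuente. Multivariate trace inequalities, $p$-fidelity, and universal recovery beyond tracial settings. \emph{J. Math. Phys.}, 63:122204, 2022.

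\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. \emph{Ann. Henri Poincar\'e}, 19:2955--2978, 2018. arXiv:1509.07127.

\bibitem{Key06} M.~Keyl. Quantum state estimation and large deviations. \emph{Rev. Math. Phys.}, 18:19--60, 2006.

\bibitem{LW18} K.~Li and A.~Winter. Squashed entanglement, $k$-extendibility, quantum Markov chains, and recovery maps. \emph{Found. Phys.}, 48:910--924, 2018.

\bibitem{Lin75} G.~Lindblad. Completely positive maps and entropy inequalities. \emph{Commun. Math. Phys.}, 40:147--151, 1975.

\bibitem{MBV24} M.~Mosonyi, G.~Bunth, and P.~Vrana. Geometric relative entropies and barycentric R\'enyi divergences. \emph{Linear Algebra Appl.}, 699:159--276, 2024.

\bibitem{OP93} M.~Ohya and D.~Petz. \emph{Quantum Entropy and Its Use}. Springer, 1993.

\bibitem{Pet88} D.~Petz. Sufficiency of channels over von Neumann algebras. \emph{Quart. J. Math.}, 39:97--108, 1988.

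\bibitem{RAW26} R.~Rubboli, A.~Arqand, and M.~M. Wilde. Log-Euclidean R\'enyi conditional mutual information. arXiv:2609.34699, 2026.

\bibitem{SBT17} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. \emph{Commun. Math. Phys.}, 352:37--58, 2017.

\bibitem{STH16} D.~Sutter, M.~Tomamichel, and A.~W. Harrow. Strengthened monotonicity of relative entropy via pinched Petz recovery map. \emph{IEEE Trans. Inf. Theory}, 62:2907--2913, 2016.

\bibitem{WM57} N.~Wiener and P.~Masani. The prediction theory of multivariate stochastic processes, I. \emph{Acta Math.}, 98:111--150, 1957.

\bibitem{Wil15} M.~M. Wilde. Recoverability in quantum information theory. \emph{Proc. R. Soc. A}, 471:20150338, 2015.

\bibitem{Yan26} T.-H. Yang. Quantum data processing equality. arXiv:2609.33815, 2026.
\end{thebibliography}

\end{document}
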